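# Extreme semilinear copulas and the rigidity of exchangeable sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a lower semilinear copula is the bivariate margin of exactly one infinite exchangeable sequence (in law) if, and only if, it is an extreme point of the class of lower semilinear copulas. A quantitative version with optimal constants is also given. We then characterize the diagonal sections of these copulas that determine, by themselves, an exchangeable sequence with uniform margins. This property is strictly stronger than extremality, and is equivalent to the divergence of a family of series of Brjuno type.

## 1. Introduction

The dependence among many similar risks is often specified through pairs only. Even when the risks form an infinite exchangeable sequence, this usually leaves their joint law undetermined. It is therefore useful to recognize the cases in which pairs suffice. Independence and comonotonicity are the classical ones (for the former, see [7]).

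We consider this problem for the semilinear copulas of [4]. Each of them is the bivariate margin of an exchangeable sequence driven by one common shock [5], and more general shock constructions are described in [10, 12]. Durante, Fernández-Sánchez and Úbeda-Flores [3] characterized the extreme points of this convex class by a differential condition on the diagonal section. Their result suggests a question: *what does extremality say about the random variables?*

We show that it says exactly that pairs suffice: a semilinear copula is extreme if, and only if, its infinite exchangeable extension is unique (Theorem 5). No shock structure is imposed on the competing extensions. The result follows from an inequality, with optimal constants, that bounds the distance of any extension from the common shock model (Theorem 4).

A semilinear copula is encoded by its diagonal section, which is the distribution function of the maximum of two terms. One may thus ask whether the diagonal alone determines an exchangeable sequence with uniform margins. Our main result (Theorem 6) answers this for every semilinear diagonal. Extremality is necessary but no longer sufficient. For instance, consider an extreme diagonal that is alternately quadratic and linear, with breakpoints $1-\exp(-q^n)$, where $q>1$. It determines the sequence if, and only if, $q\ge\sqrt2$.

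Quantifying the diversity of exchangeable extensions is among the open problems listed by Mai [9, Section 7.5]. The closest work on uniqueness is that of Newman [11], from which we borrow the word *rigid*. It gives general sufficient conditions for three or four terms to determine a sequence, and decides when two suffice for spherical pairs and for certain one-parameter exponential mixtures. These results do not address semilinear pairs or diagonal sections. Drnovšek, Kokol Bukovšek and Stopar [2] obtain exact bounds for the diagonal of an extendible copula given one of its values, whereas we prescribe the whole diagonal and ask for uniqueness. To our knowledge, neither of our characterizations has appeared before.

## 2. Preliminaries

We use the notation of [3]. In particular, $\lambda$ is the Lebesgue measure and $\mathrm{Ext}(S)$ is the set of extreme points of a convex set $S$. For a diagonal $\delta$ that is positive on $]0,1]$, put
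$$
\varphi(x)=\frac{\delta(x)}{x},\qquad \psi(x)=\frac{x^2}{\delta(x)},\qquad x\in\,]0,1].
$$
By [4, Theorem 4], the function $C_\delta(u,v)=(u\wedge v)\,\varphi(u\vee v)$ is a copula if, and only if, both $\varphi$ and $\psi$ are non-decreasing. Such copulas are called (lower) *semilinear*. They form the class $\mathfrak C_S$, and their diagonals form the class $\mathfrak D_{\mathfrak C_S}$. For $\delta\in\mathfrak D_{\mathfrak C_S}$, the functions $\varphi$ and $\psi$ are locally Lipschitz on $]0,1]$, and
$$
\varphi(x)\psi(x)=x,\qquad x\le\varphi(x)\le1,\qquad x\le\psi(x)\le 1.
$$
Both factors in the integrand of
$$
\Delta(\delta):=\int_0^1\Big(\delta'(x)-\frac{\delta(x)}x\Big)\Big(\frac{2\delta(x)}x-\delta'(x)\Big)dx=\int_0^1x\varphi'(x)\big(\varphi(x)-x\varphi'(x)\big)\,dx
$$
are non-negative a.e. Hence [3, Theorems 2 and 3] can be stated as follows.

**Theorem 1** ([3]). *Let $\delta\in\mathfrak D_{\mathfrak C_S}$. The conditions $C_\delta\in\mathrm{Ext}(\mathfrak C_S)$, $\delta\in\mathrm{Ext}(\mathfrak D_{\mathfrak C_S})$ and $\Delta(\delta)=0$ are equivalent.*

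A *directing function* is a random distribution function $F$ on $[0,1]$ with $\mathbb EF(x)=x$ for every $x$. By de Finetti's theorem [8, Chapter 1], the formula
$$
\mathbb P(U_1\le u_1,\dots,U_n\le u_n)=\mathbb E[F(u_1)\cdots F(u_n)]
$$
gives a bijection between the laws of directing functions and the laws of infinite exchangeable sequences with uniform margins. We call $\mathbb E[F(u)F(v)]$ the *copula of $F$*, and $\mathbb E[F(x)^2]$ the *diagonal of $F$*.

These *extendible* copulas and their diagonals form convex sets, denoted by $\mathfrak C_\infty$ and $\mathfrak D_\infty$. Writing $F$ as a function of one uniform variable shows that $\mathfrak C_\infty$ is the class of Markov products $A^T*A$ studied in [2, 6].

**Definition 2.** A copula in $\mathfrak C_\infty$ (respectively, a diagonal in $\mathfrak D_\infty$) is *rigid* if all directing functions with this copula (respectively, this diagonal) have the same law.

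Throughout, $T$ is uniformly distributed on $[0,1]$, and distribution functions given on $]0,1]$ are extended to $0$ by right-continuity. For $\delta\in\mathfrak D_{\mathfrak C_S}$, consider the directing function
$$
F_\delta(x)=\varphi(x)\,\mathbf 1_{\{T\le\psi(x)\}}.
$$
For $0<u_1\le\dots\le u_n\le1$ we have $\mathbb E\prod_iF_\delta(u_i)=u_1\prod_{i\ge2}\varphi(u_i)$, which is the common shock copula of [5]. In particular, the copula of $F_\delta$ is $C_\delta$, so that $\mathfrak C_S\subseteq\mathfrak C_\infty$.

Any directing function $F$ with diagonal $\delta$ satisfies
$$
\mathbb E\big[F(x)(F(x)-\varphi(x))\big]=0. \tag{1}
$$
We compare it with $F_\delta$ by means of the function
$$
V(x):=\mathbb E\big[F(x)(F(x)-\varphi(x))^2\big]=\mathbb E[F(x)^3]-x\varphi(x)^2,\qquad x\in\,]0,1]. \tag{2}
$$

**Lemma 3.** *Let $\delta\in\mathfrak D_{\mathfrak C_S}$.*

*(i) A directing function with diagonal $\delta$ has the law of $F_\delta$ if, and only if, $V\equiv0$.*

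*(ii) If $C_\delta$ is rigid, then $C_\delta\in\mathrm{Ext}(\mathfrak C_\infty)$. If $\delta$ is rigid, then $\delta\in\mathrm{Ext}(\mathfrak D_\infty)$.*

*Proof.* (i) If $V\equiv0$, then a.s. $F(x)\in\{0,\varphi(x)\}$ for every rational $x\in\,]0,1]$. By monotonicity and right-continuity, $F=\varphi\mathbf 1_{[Z,1]}$ on $]0,1]$ for a random $Z\in[0,1]$. The condition $\mathbb EF(x)=x$ then forces $\mathbb P(Z\le x)=\psi(x)$. The converse is clear.

(ii) Suppose that $C_\delta$ is rigid and is the midpoint of the copulas of two directing functions. The equal mixture of their laws must be the law of $F_\delta$. Hence both are a.s. of the form $\varphi\mathbf 1_{[Z,1]}$ and, as in (i), both have the law of $F_\delta$. The same argument applies to diagonals. ∎

## 3. Rigid semilinear copulas

We first show that $\Delta(\delta)$ controls every exchangeable extension of $C_\delta$.

**Theorem 4.** *Let $(U_i)$ be an infinite exchangeable sequence such that $(U_1,U_2)$ has distribution function $C_\delta\in\mathfrak C_S$. Then, for $n\ge3$ and $0<u_1\le\dots\le u_n\le1$,*
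$$
\Big|\mathbb P(U_1\le u_1,\dots,U_n\le u_n)-u_1\prod_{i=2}^n\varphi(u_i)\Big|\le\binom{n-1}{2}\Delta(\delta). \tag{3}
$$
*For each $n$, no smaller constant is valid for all $\delta\in\mathfrak D_{\mathfrak C_S}$.*

*Proof.* Let $F$ be the directing function. For $0<x<y\le1$, put $X=F(x)$ and $Y=F(y)$. Since $\mathbb E[XY]=x\varphi(y)$, under the probability measure with density $(Y-X)/(y-x)$ the variables $Y$ and $X$ have respective means
$$
s=\varphi(y)\qquad\text{and}\qquad t=x\,\frac{\varphi(y)-\varphi(x)}{y-x}.
$$
Jensen's inequality for the convex function $(s,t)\mapsto s^2+st+t^2$ gives
$$
\frac{\mathbb EY^3-\mathbb EX^3}{y-x}=\mathbb E\Big[\frac{Y-X}{y-x}\,(Y^2+XY+X^2)\Big]\ge s^2+st+t^2.
$$
The function $x\mapsto\mathbb E[F(x)^3]$ is $3$-Lipschitz. Letting $y\downarrow x$ and using (2), we obtain a.e.
$$
V'\ge\varphi^2+x\varphi\varphi'+(x\varphi')^2-(\varphi^2+2x\varphi\varphi')=-x\varphi'(\varphi-x\varphi').
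$$
Since $V(1)=0$, it follows that $V\le\Delta(\delta)$ on $]0,1]$.

Now put $\xi_i=F(u_i)-\varphi(u_i)$ and $h(t)=\prod_{i=2}^n(\varphi(u_i)+t\xi_i)$. For $t\in[0,1]$ all the factors belong to $[0,1]$, so Taylor's formula yields
$$
|h(1)-h(0)-h'(0)|\le\sum_{2\le i<j\le n}\frac{\xi_i^2+\xi_j^2}{2}.
$$
Multiply by $F(u_1)$ and take expectations. The term containing $h'(0)$ disappears, because $\mathbb E[F(u_1)\xi_i]=0$. Moreover, $\mathbb E[F(u_1)\xi_i^2]\le V(u_i)$, because $F(u_1)\le F(u_i)$. This proves (3).

For optimality we use a model of the additive type considered in [10]. Fix $r,m\in\,]0,1[$ and let $N$ be a left-continuous Poisson process of rate $1/(1-r)$, independent of $T$. Set
$$
F(x)=r^{N(-\ln x)}\quad(x\ge m),\qquad F(x)=F(m)\mathbf 1_{\{T\le x/m\}}\quad(x<m).
$$
Then $\mathbb E[F(x)^n]=x^{1+r+\dots+r^{n-1}}$ for $x\ge m$. By independence of the increments, $F$ is a directing function whose copula is semilinear, with $\varphi(x)=(x\vee m)^r$. Thus $\Delta(\delta)=r(1-r)\int_m^1x^{2r}dx$. At $u_1=\dots=u_n=m$, the left-hand side of (3), divided by $\Delta(\delta)$, tends as $m\uparrow1$ to
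$$
\frac{(n-1)r-(r+\dots+r^{n-1})}{r(1-r)}=\sum_{j=0}^{n-2}\frac{1-r^j}{1-r}.
$$
This expression tends to $\binom{n-1}2$ as $r\uparrow1$. ∎

**Theorem 5.** *For $C_\delta\in\mathfrak C_S$, the following statements are equivalent:*

*(a) $C_\delta\in\mathrm{Ext}(\mathfrak C_S)$;*

*(b) $C_\delta$ is rigid;*

*(c) $C_\delta\in\mathrm{Ext}(\mathfrak C_\infty)$.*

*If they fail, then $C_\delta$ has two infinite exchangeable extensions with different laws of $U_1\vee U_2\vee U_3$.*

*Proof.* Theorems 1 and 4 give (a)⇒(b), and Lemma 3(ii) gives (b)⇒(c). The inclusion $\mathfrak C_S\subseteq\mathfrak C_\infty$ gives (c)⇒(a). The last assertion follows from (2) and Lemma 3(i). ∎

## 4. Rigid semilinear diagonals

Within the semilinear class, a copula and its diagonal are extreme together. We shall see that this correspondence breaks down for $\mathfrak C_\infty$ and $\mathfrak D_\infty$.

Given $\delta\in\mathfrak D_{\mathfrak C_S}$ and a sequence $0<x_0<x_1<\dots<1$, consider the alternating increments
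$$
\ell_n=\begin{cases}\varphi(x_{n+1})-\varphi(x_n),& n\text{ even},\\ \psi(x_{n+1})-\psi(x_n),& n\text{ odd},\end{cases}
$$
and the series of non-negative terms
$$
\sum_{n=0}^\infty 2^{-n/2}\ln\frac1{\ell_n}, \tag{4}
$$
where $\ln(1/0)=\infty$. Series of this form are familiar from Brjuno's small divisor condition [1]. Here, as there, the weights come from a quadratic recursion.

**Theorem 6.** *For $\delta\in\mathfrak D_{\mathfrak C_S}$, the following statements are equivalent:*

*(a) $\delta$ is rigid;*

*(b) $C_\delta$ is the only copula in $\mathfrak C_\infty$ with diagonal section $\delta$;*

*(c) $\delta\in\mathrm{Ext}(\mathfrak D_\infty)$;*

*(d) the series (4) diverges for every sequence $0<x_0<x_1<\dots<1$.*

The proof requires three lemmas. The mixed moments $\mathbb E[F(x)F(y)]$ are now unknown, so the argument of Theorem 4 is not available. We track, together with $V$, the function
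$$
R(x):=\big\|(F(x)-\varphi(x))^+\big\|_2 ,
$$
where $\|\cdot\|_2$ is the norm of $L^2(\mathbb P)$. Both functions take values in $[0,1]$ and vanish at $1$. As $x$ decreases, $V$ can grow only where $\psi$ varies, and $R$ only where $\varphi$ varies.

**Lemma 7.** *Let $F$ be a directing function with diagonal $\delta\in\mathfrak D_{\mathfrak C_S}$. For $0<x\le y\le1$, put $\alpha=\varphi(y)-\varphi(x)$ and $\beta=\psi(y)-\psi(x)$. Then*
$$
xR(x)^2\le V(x)\le2R(x), \tag{5}
$$
$$
R(x)\le R(y)+\alpha,\qquad V(x)\le V(y)+\beta, \tag{6}
$$
$$
V(x)\le3V(y)+2\sqrt{\beta V(y)}+3\alpha, \tag{7}
$$
$$
R(x)\le3R(y)+2\sqrt{\alpha R(y)}+\sqrt\beta. \tag{8}
$$

*Proof.* Write $X=F(x)$ and $Y=F(y)$, so that $0\le X\le Y\le1$.

*Proof of (5).* Restricting (2) to the event $\{X>\varphi(x)\}$ gives $V(x)\ge\varphi(x)R(x)^2\ge xR(x)^2$. By (1),
$$
V(x)\le\mathbb E\big[X|X-\varphi(x)|\big]=2\,\mathbb E\big[X(X-\varphi(x))^+\big]\le2R(x).
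$$

*Proof of (6).* The first inequality follows from $(X-\varphi(x))^+\le(Y-\varphi(y))^++\alpha$. For the second, consider the increasing polynomial $P(t)=(t-\varphi(x))^3+\varphi(x)^3$. It is monic and vanishes at $0$. Since $\mathbb E[F(z)^j]=\psi(z)\varphi(z)^j$ for $j=1,2$, we have
$$
\mathbb EP(F(z))=V(z)+\psi(z)P(\varphi(z)),\qquad z\in\,]0,1].
$$
Hence $\mathbb EP(X)\le\mathbb EP(Y)$ gives
$$
V(x)-V(y)\le\beta\varphi(x)^3+\psi(y)\alpha^3\le\beta+\alpha^3.
$$
Add these inequalities over a partition of $[x,y]$ and let its mesh tend to $0$. The sum of the cubic terms tends to $0$, because $\varphi$ is continuous and monotone.

*Proof of (7).* Put $D=Y-X$. Then $0\le D\le Y$ and $\mathbb ED=y-x\le\alpha+\beta$. Subtracting $\mathbb E[X(X-\varphi(y))]=-\alpha x$ from $\mathbb E[Y(Y-\varphi(y))]=0$, and using the Cauchy–Schwarz inequality, we find
$$
\mathbb E[DX]=\alpha x+\mathbb E[D(\varphi(y)-Y)]\le\alpha+\sqrt{(\alpha+\beta)V(y)}.
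$$
By (1), $\mathbb E[X(X-\varphi(y))^2]=V(x)+x\alpha^2$. As $X-\varphi(y)=(Y-\varphi(y))-D$, it follows that
$$
V(x)\le2\,\mathbb E[X(Y-\varphi(y))^2]+2\,\mathbb E[XD^2]\le2V(y)+2\alpha+2\sqrt{(\alpha+\beta)V(y)}.
$$
It remains to use $\sqrt{\alpha+\beta}\le\sqrt\alpha+\sqrt\beta$ and $2\sqrt{\alpha V(y)}\le\alpha+V(y)$.

*Proof of (8).* Put $\tilde X=X/\varphi(x)$, $\tilde Y=Y/\varphi(y)$, and
$$
L=\|\tilde X-\tilde Y\|_2,\qquad \rho=\|(\tilde Y-1)^+\|_2=R(y)/\varphi(y).
$$
The identities $\mathbb E\tilde X=\mathbb E\tilde X^2=\psi(x)$ and $\mathbb E\tilde Y=\mathbb E\tilde Y^2=\psi(y)\le 1$ imply
$$
L^2=\beta+2\,\mathbb E[(\tilde X-\tilde Y)(1-\tilde Y)],\qquad \mathbb E[\tilde Y(1-\tilde Y)^+]=\mathbb E[\tilde Y(\tilde Y-1)^+]\le\rho .
$$
On $\{\tilde Y\le1\}$ we use the bound $\tilde X-\tilde Y\le\alpha\tilde Y/\varphi(x)$, which follows from $X\le Y$. On $\{\tilde Y>1\}$ we use the Cauchy–Schwarz inequality. This gives $L^2\le\beta+2\alpha\rho/\varphi(x)+2L\rho$, whence
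$$
L\le2\rho+\sqrt\beta+\sqrt{2\alpha\rho/\varphi(x)}.
$$
Since $R(x)\le\varphi(x)(\rho+L)$ and $\varphi(x)\rho\le R(y)$, inequality (8) follows. ∎

**Lemma 8.** *If $\delta\in\mathfrak D_{\mathfrak C_S}$ is not rigid, then (4) converges for some sequence.*

*Proof.* By Lemma 3(i), there are a directing function with diagonal $\delta$ and a point $t_0\in\,]0,1[$ with $V(t_0)>0$. For $n\ge0$, define
$$
\big(f_n(x),G_n(x)\big)=\begin{cases}\big(\varphi(x),\ \sup_{[x,1]}R\big),& n\text{ even},\\ \big(\psi(x),\ \sup_{[x,1]}V\big),& n\text{ odd},\end{cases}
$$
and write $f_n[x,y]=f_n(y)-f_n(x)$. Each $G_n$ is non-increasing, with $G_n(1)=0$. Put $c=t_0/2$. Taking suprema in Lemma 7, we have, for $t_0\le x\le y\le1$,
$$
G_{n+1}(x)\ge c\,G_n(x)^2,\qquad G_n(x)\le G_n(y)+f_n[x,y], \tag{9}
$$
$$
G_n(x)\le3G_n(y)+2\sqrt{f_n[x,y]\,G_n(y)}+3\sqrt{f_{n+1}[x,y]}. \tag{10}
$$

We construct points $t_0\le x_1<t_1\le x_2<t_2\le\dots<1$ such that $g_n:=G_n(t_n)>0$. By (5), $g_0>0$. Given $t_n$, put $\varepsilon=cg_n^2/36$ and $N=\lceil1/g_n\rceil\le2/g_n$. By (9),
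$$
36\varepsilon\le G_{n+1}(t_n)\le f_{n+1}[t_n,1].
$$
Hence there are points $t_n=z_0<z_1<\dots<z_N<1$ with $f_{n+1}[z_j,z_{j+1}]=\varepsilon/N$ for every $j<N$.

The numbers $h_j=g_n+f_n[t_n,z_j]$ belong to $[g_n,2]$, while $2^Ng_n\ge2Ng_n\ge2$. So $h_{j+1}\le2h_j$ for some $j<N$. For such a $j$, set
$$
x_{n+1}=z_j,\qquad t_{n+1}=z_{j+1},\qquad d_n=h_j=g_n+f_n[t_n,x_{n+1}].
$$
Since $f_{n+1}[t_n,t_{n+1}]\le\varepsilon$, the construction and (9) give
$$
f_{n+1}[x_{n+1},t_{n+1}]\ge\frac{cg_n^3}{72},\qquad g_{n+1}\ge G_{n+1}(t_n)-\varepsilon\ge\frac{G_{n+1}(t_n)}2>0. \tag{11}
$$
In particular, the construction can be continued.

Next, put $q=G_n(t_{n+1})$. Both $q$ and $f_n[t_n,t_{n+1}]$ are at most $2d_n$, and $3\sqrt\varepsilon\le g_n/2$. Therefore (10), applied on $[t_n,t_{n+1}]$, gives $g_n/2\le5\sqrt{2d_nq}$. Since $G_{n+2}=G_n$, inequality (11) at the next step reads $g_{n+2}\ge q/2$. Hence
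$$
g_{n+2}\ge\frac{g_n^2}{400\,d_n}.
$$
In terms of $P_n=2^{-n/2}\ln(1/g_n)\ge0$, this says that
$$
0\le2^{-n/2}\ln\frac2{d_n}\le2(P_n-P_{n+2})+2^{-n/2}\ln800.
$$
By telescoping, $\sum_n2^{-n/2}\ln(2/d_n)<\infty$.

Finally, let $n\ge1$. By (9), $g_{n-1}\ge G_{n-1}(t_n)=G_{n+1}(t_n)\ge cg_n^2$. Using (11) at step $n-1$, we obtain
$$
f_n[x_n,x_{n+1}]=f_n[x_n,t_n]+(d_n-g_n)\ge\frac{c^4g_n^6}{72}+(d_n-g_n)\ge\frac{c^4}{72}\Big(\frac{d_n}2\Big)^6.
$$
The last inequality holds because $d_n/2\le1$ and one of the numbers $g_n$, $d_n-g_n$ is at least $d_n/2$. Thus (4) converges for the sequence $x_2<x_3<\cdots$. ∎

For the converse, we replace the single positive value of $F_\delta(x)$ by three values. After normalization, we move these values where $\varphi$ varies, and their probabilities where $\psi$ varies.

**Lemma 9.** *Let $\delta\in\mathfrak D_{\mathfrak C_S}$, and suppose that (4) converges for some sequence $(x_n)$. Then $\delta$ is the diagonal of an extendible copula different from $C_\delta$, and $\delta\notin\mathrm{Ext}(\mathfrak D_\infty)$.*

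*Proof.* *Step 1: a family with two prescribed moments.* For $(w,p,\sigma,\gamma)$ in the box $Q=[\frac14,\frac34]^2\times[0,\frac1{10}]^2$, put
$$
m_j=\gamma w^j+(1-p)+p(1+\sigma)^j\quad(j=1,2),\qquad\kappa=m_2/m_1 .
$$
The number $\kappa$ is a weighted mean of $w$, $1$ and $1+\sigma$. Also, $m_1\ge1$ and $m_2-m_1\ge-\gamma/4$. Hence
$$
1-\gamma/4\le\kappa\le1+\sigma. \tag{12}
$$
Define $a_0=0$ and
$$
(a_1,a_2,a_3)=\frac1\kappa\,(w,\,1,\,1+\sigma),\qquad(b_1,b_2,b_3)=\frac{m_2}{m_1^2}\,(1+\gamma,\,1,\,p).
$$
Then $0<a_1<a_2\le a_3$ and $b_1\ge b_2>b_3>0$, and
$$
\sum_{i=1}^3b_i\,(a_i^j-a_{i-1}^j)=\frac{m_2\,m_j}{m_1^2\,\kappa^j}=1\qquad(j=1,2). \tag{13}
$$
Let $K\ge1$ be a common Lipschitz constant on $Q$ for $\ln a_i$ and $\ln b_i$, $i=1,2,3$. Distances and lengths in $Q$ refer to the $\ell^1$-norm.

We use two kinds of arcs in $Q$. On an arc *of the first kind*, $p$ and $\gamma>0$ are constant, and
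$$
\frac{dw}{d\sigma}=\frac{p(1+\sigma-\kappa)}{\gamma(\kappa-w)}.
$$
This equation means $dm_2=2\kappa\,dm_1$, so $m_2/m_1^2$ and all the $b_i$ are constant along the arc. On an arc *of the second kind*, $w$ and $\sigma>0$ are constant, and
$$
\frac{dp}{d\gamma}=\frac{w(\kappa-w)}{\sigma(2+\sigma-\kappa)}.
$$
This equation means $dm_2=\kappa\,dm_1$, so $\kappa$ and all the $a_i$ are constant along the arc. By (12), we have, respectively,
$$
\Big|\frac{dw}{d\sigma}\Big|\le\frac{4(\sigma+\gamma)}\gamma,\qquad\Big|\frac{dp}{d\gamma}\Big|\le\frac1\sigma. \tag{14}
$$

*Step 2: a path that ends at $\sigma=\gamma=0$.* Put $\varepsilon=1/(50K)$ and $\omega_k=\varepsilon\,\ell_{2k}\ell_{2k+1}$. Then $\sum_k\omega_k\le\varepsilon$. By hypothesis, $B=\sum_{k\ge0}2^{-k}\ln(1/\omega_k)$ is finite, and it is positive. Define
$$
\sigma_0=e^{-4B},\qquad\gamma_k=\sigma_k^2/\omega_k,\qquad\sigma_{k+1}=\gamma_k/\omega_k .
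$$
By induction,
$$
2^{-k}\ln(1/\sigma_k)=4B-\sum_{j<k}2^{-j}\ln(1/\omega_j)\ge3B.
$$
With $\theta_k=\exp(-2^kB)$, we thus have $\sigma_k\le\theta_k^3$ and $\omega_k\ge\theta_k$. Consequently, $\gamma_k\le\sigma_k\le\omega_k\le\varepsilon$, and
$$
\frac{\sigma_{k+1}}{\sigma_k}=\frac{\sigma_k}{\omega_k^2}\le\theta_k,\qquad\frac{\gamma_{k+1}}{\gamma_k}=\frac{\sigma_{k+1}}{\omega_k\omega_{k+1}}\le\theta_k^3 .
$$
So both sequences decrease to $0$.

Start at $(\frac12,\frac12,\sigma_0,\gamma_0)$. For $k=0,1,\dots$, follow an arc $\Gamma_{2k}$ of the first kind, on which $\gamma=\gamma_k$ and $\sigma$ decreases from $\sigma_k$ to $\sigma_{k+1}$. Then follow an arc $\Gamma_{2k+1}$ of the second kind, on which $\sigma=\sigma_{k+1}$ and $\gamma$ decreases from $\gamma_k$ to $\gamma_{k+1}$. As long as the path remains in $Q$, (14) bounds the lengths of these arcs by
$$
|\Gamma_{2k}|\le5\sigma_k+\frac{4\sigma_k^2}{\gamma_k}\le9\omega_k,\qquad|\Gamma_{2k+1}|\le\frac{2\gamma_k}{\sigma_{k+1}}=2\omega_k .
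$$
The sum of these bounds is at most $11\varepsilon<1/4$. Hence $(w,p)$ never reaches the boundary of $[\frac14,\frac34]^2$, and all the arcs exist. The path converges to a point with $\sigma=\gamma=0$. Moreover, $|\Gamma_n|\le9\varepsilon\ell_n$ for every $n$.

*Step 3: the directing function.* Traverse $\Gamma_n$ while $x$ runs through $[x_n,x_{n+1}]$. Do so in such a way that arc length is an affine function of $\varphi(x)$ for even $n$, and of $\psi(x)$ for odd $n$. Stay at the initial point for $x\le x_0$, and at the limit point for $x\ge\lim_nx_n$.

The $a_i$ and $b_i$ thus become continuous functions on $]0,1]$. The $a_i$ vary only on the even arcs and the $b_i$ only on the odd ones. Since $9K\varepsilon<1/2$, for all $x<y$ we have
$$
\Big|\ln\frac{a_i(y)}{a_i(x)}\Big|\le\frac{\varphi(y)-\varphi(x)}2,\qquad\Big|\ln\frac{b_i(y)}{b_i(x)}\Big|\le\frac{\psi(y)-\psi(x)}2. \tag{15}
$$
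Because $\ln t-\ln s\ge t-s$ for $0<s\le t\le1$, the functions $\varphi a_i$ and $\psi b_i$ are non-decreasing. At $x=1$ we have $a_2=a_3=b_1=b_2=1$, so these functions are also bounded by $1$. It follows that
$$
F(x)=\varphi(x)\max_{1\le i\le3}a_i(x)\,\mathbf 1_{\{T\le\psi(x)b_i(x)\}} \tag{16}
$$
is non-decreasing and right-continuous, with $F(1)=1$. Its moments are
$$
\mathbb E[F(x)^j]=\psi(x)\varphi(x)^j\sum_{i=1}^3b_i(x)\big(a_i(x)^j-a_{i-1}(x)^j\big). \tag{17}
$$
By (13), $F$ is a directing function with diagonal $\delta$.

*Step 4: the two conclusions.* On $[x_1,x_2]$, the values $a_1<a_2<a_3$ are constant and $b_1>b_2>b_3$. Hence $\tilde F=F/\varphi$ is non-decreasing on this interval. By (15) and $\ell_1>0$, the function $\psi b_3$ is strictly larger at $x_2$ than at $x_1$. So, with positive probability, $\tilde F(x_1)=a_2$ and $\tilde F(x_2)=a_3$. Therefore
$$
\mathbb E[F(x_1)F(x_2)]>\varphi(x_1)\varphi(x_2)\,\mathbb E[\tilde F(x_1)^2]=x_1\varphi(x_2)=C_\delta(x_1,x_2),
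$$
and the copula of $F$ is not $C_\delta$.

Finally, let $g=(\psi-\psi(x_1))^+(\psi(x_2)-\psi)^+$. This is a non-zero Lipschitz function of $\psi$ that vanishes outside $[x_1,x_2]$. In (16), replace $b_1$ and $b_2$ by
$$
b_1-\frac{\tau g}{a_1}\qquad\text{and}\qquad b_2+\frac{\tau g}{a_2-a_1}.
$$
For small $|\tau|$, the order of the $b_i$ is preserved, and the second inequality in (15) still holds without the factor $1/2$. Hence the $\psi b_i$ remain non-decreasing. By (17), the modified $F$ has mean $x$ and diagonal $(1+\tau a_2g)\,\delta$. Taking two opposite values of $\tau$, we exhibit $\delta$ as the midpoint of two distinct elements of $\mathfrak D_\infty$. ∎

*Proof of Theorem 6.* Lemma 8 gives (d)⇒(a). The implication (a)⇒(b) is immediate, and (a)⇒(c) is Lemma 3(ii). By Lemma 9, each of (b) and (c) implies (d). ∎

## 5. Examples and consequences

By Theorem 1, the extreme semilinear diagonals are the functions
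$$
\delta_A(x)=x\exp\Big(-\int_{A\cap[x,1]}\frac{dt}t\Big),
$$
where $A\subseteq\,]0,1]$ is a Borel set. For them, $\varphi'=\mathbf 1_A\varphi/x$ and $\psi'=\mathbf 1_{A^c}\psi/x$ a.e., so that
$$
\mathbf 1_A\le\varphi'\le\frac{\mathbf 1_A}x,\qquad\mathbf 1_{A^c}\le\psi'\le\frac{\mathbf 1_{A^c}}x\qquad\text{a.e.} \tag{18}
$$
Thus, in condition (d), $\ell_n$ may be replaced by $\lambda(A\cap[x_n,x_{n+1}])$ for even $n$ and by $\lambda(A^c\cap[x_n,x_{n+1}])$ for odd $n$.

**Corollary 10.** *(i) If every $x\in\,]0,1]$ has a left neighbourhood $]x-\varepsilon,x[$ contained in $A$ or in $A^c$, then $\delta_A$ is rigid.*

*(ii) Let $0<s_0<s_1<\cdots$ converge to $s\le1$, with $s-s_{n+1}\le\theta(s-s_n)$ for some $\theta<1$ and all $n$. Let $A=\bigcup_{k\ge0}[s_{2k},s_{2k+1}]$. Then $\delta_A$ is rigid if, and only if,*
$$
\sum_{n=0}^\infty2^{-n/2}\ln\frac1{s-s_n}=\infty .
$$

*Proof.* (i) Apply the assumption at $\lim_nx_n$. It shows that $\ell_n=0$ for some $n$.

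(ii) If the displayed series converges, take $x_n=s_n$. By (18), $\ell_n\ge(1-\theta)(s-s_n)$, so (4) converges.

Conversely, suppose that (4) converges for some $(x_n)$. All the $\ell_n$ are then positive, so $x_n<s$ for every $n$, and $x_1>s_0$. If $x_n>s_{n-1}$, then $x_{n+1}>s_n$; otherwise $[x_n,x_{n+1}]\subseteq[s_{n-1},s_n]$, which would give $\ell_n=0$. By induction and (18), $\ell_{n+1}\le(s-s_n)/s_0$ for every $n$. Hence the displayed series converges. ∎

**Example 11.** Part (i) covers the diagonals $(mx)\vee x^2$ and $(x^2/p)\wedge x$ studied in [3], and every $\delta_A$ whose breakpoints accumulate only at $0$.

In part (ii), take $s_n=1-\exp(-q^n)$ with $q>1$. The series becomes $\sum_n(q/\sqrt2)^n$, so $\delta_A$ is rigid if, and only if, $q\ge\sqrt2$. For $1<q<\sqrt2$, the copula $C_{\delta_A}$ is an extreme point of $\mathfrak C_\infty$, although its diagonal is not an extreme point of $\mathfrak D_\infty$.

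The last two results use a standard compactness property. The laws of directing functions, viewed as laws of random probability measures on $[0,1]$, form a weakly compact set. A directing function is a.s. continuous at any fixed point, so all the moments $\mathbb E[F(u_1)\cdots F(u_n)]$ are continuous on this set. As they are $1$-Lipschitz in each $u_i$, their convergence is uniform in the $u_i$.

**Corollary 12.** *The rigid diagonals in $\mathfrak D_{\mathfrak C_S}$ form a dense $G_\delta$ subset with respect to the $L^\infty$ norm. The non-rigid elements of $\mathrm{Ext}(\mathfrak D_{\mathfrak C_S})$ are also dense in $\mathfrak D_{\mathfrak C_S}$.*

*Proof.* For $N\ge1$, consider the set of those $\delta\in\mathfrak D_{\mathfrak C_S}$ that admit a directing function with $\max_{[1/N,1]}V\ge1/N$. It is closed, by compactness and (2). By Lemma 3(i), the union of these sets consists exactly of the non-rigid diagonals.

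Now fix $\delta$ and $N$. Since $0\le\varphi'/\varphi\le1/x$, we can choose a subinterval of each $[i/N,(i+1)/N]$, $1\le i<N$, so that their union $A$ satisfies $\delta_A(i/N)=\delta(i/N)$ for all $i$. Then $\|\delta_A-\delta\|_\infty\le2/N$, and $\delta_A$ is rigid by Corollary 10(i).

Adding to $A$ the intervals $[s_{2k},s_{2k+1}]$, where $s_n=(1-2^{-n-1})/N$, does not change the values at the points $i/N$. For the new extreme diagonal, (4) converges with $x_n=s_n$. ∎

Rigidity also gives a limit theorem in which exchangeability is not assumed; the argument is that of [11, Remark 1.2]. For $\delta(x)=x^2$, it contains the weak law of large numbers for pairwise independent uniform variables.

**Corollary 13.** *Let $U_1,U_2,\dots$ be uniformly distributed on $[0,1]$, and let $\delta\in\mathfrak D_{\mathfrak C_S}$. Assume one of the following conditions:*

*(i) $C_\delta\in\mathrm{Ext}(\mathfrak C_S)$, and $(U_i,U_j)$ has copula $C_\delta$ for all $i\ne j$;*

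*(ii) $\delta$ satisfies condition (d) of Theorem 6, and $U_i\vee U_j$ has distribution function $\delta$ for all $i\neq j$.*

*Then the empirical measure of $U_1,\dots,U_n$ converges in law to the random measure with distribution function $F_\delta$.*

*Proof.* The empirical distribution function $F_n$ is a directing function, and
$$
\mathbb E[F_n(u)F_n(v)]=\Big(1-\frac1n\Big)C_\delta(u,v)+\frac{u\wedge v}n .
$$
This holds for all $u,v$ in case (i), and for $u=v$ in case (ii). Every limit point in law therefore has copula $C_\delta$ or diagonal $\delta$, respectively. By Theorem 5 or Theorem 6, it has the law of $F_\delta$. ∎

## 6. Conclusions

Among semilinear copulas, the extreme ones are precisely those that determine an infinite exchangeable sequence, and they remain extreme in the class of all extendible copulas. A semilinear diagonal has the two analogous properties precisely when all the series (4) diverge. This holds for a Baire-typical semilinear diagonal, but fails for a dense set of extreme ones. The results transfer to upper semilinear copulas through the reflection $U_i\mapsto1-U_i$.
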